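\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype,booktabs,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
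\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp rates for weak intrinsic stability of non-unique convex Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
In a Hilbert space, minimizers of convex empirical risks approach the population solution set weakly, but not always in norm. We determine the rate of this weak upper semicontinuity for Lipschitz losses, assuming quadratic growth of the population risk only. With $n$ samples and a solution set of diameter $\rho$, the worst-case error in a fixed linear functional has order $\min\{1,\,n^{-1/2}+\rho^{1/2}n^{-1/4}\}$. Non-uniqueness therefore halves the exponent, and no rule for selecting an empirical minimizer restores it. We also find the dependence on the dimension $s$ of the solution set. For $\rho=1$ the rate passes through $n^{-1/2}$, $s/n$, $s^{1/4}n^{-1/2}$ and $n^{-1/4}$. The second of these is sharp up to logarithms and the others up to constants.
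\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) replaces a population risk $\Lcal(f)=\E\,\ell(f,z)$ on a Hilbert space $\Hcal$ by its average $\Lcal_{\Dcal}$ over a dataset $\Dcal$. When the loss is convex but not strictly convex, both problems may have many solutions. Bounja, Laayouni and Sakat \citep{BLS} argue that stability should then be studied for the whole solution set, before any selection is made. Their first theorem rests on the fact that, under Mosco convergence and boundedness, weak cluster points of perturbed minimizers are minimizers. Their second theorem gives a rate under quadratic growth, provided that the losses converge uniformly on balls.

Independent sampling falls between these two theorems. It produces Mosco convergence almost surely \citep{KW}, but in infinite dimension it produces neither uniform convergence nor norm convergence of minimizers \citep{SSSS}. Only the weak conclusion survives, and it comes with no rate. We ask: \emph{how fast does the empirical solution set approach the population solution set in the weak topology, and does non-uniqueness slow it down?}

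The estimates we know concern norm distance or excess risk, and they do not answer this question. Those that require no curvature of the empirical risk depend on the dimension or the metric entropy of the hypothesis set \citep{Schotz,CLY}. In particular, Carmon, Livni and Yehudayoff \citep{CLY} bound the excess risk of all empirical minimizers on the unit ball of $\R^d$ by $\widetilde O(d/n+n^{-1/2})$. This bound is void for $d\ge n$, and the dependence on $d$ is necessary \citep{Feldman,BL}. The dimension-free estimates use strong convexity of the sampled losses, a regularizer, or growth of the \emph{empirical} risk \citep{SSSS,LT,Escande,NN}. We assume none of these. In units where the Lipschitz and growth constants equal one, we prove the following.

\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=2pt,topsep=3pt]
\item \emph{A dimension-free rate.} If the population solution set has diameter at most $\rho$, the worst-case expected amount by which empirical minimizers overshoot it in a fixed direction has order
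\[
\min\{1,\ n^{-1/2}+\rho^{1/2}n^{-1/4}\}.
\]
\item \emph{Four regimes of non-uniqueness.} If the solution set also has dimension at most $s$, the rate for $\rho=1$ is given below. The ambient dimension is unrestricted.
\begin{center}
\begin{tabular}{ll}
\toprule
Dimension of the solution set & Worst-case rate\\
\midrule
$s\le n^{1/2}/\log n$ & $n^{-1/2}$\\
$n^{1/2}/\log n\le s\le n^{2/3}\log^{4/3}n$ & $s/n$, within a factor $\log n$\\
$n^{2/3}\log^{4/3}n\le s\le n$ & $s^{1/4}n^{-1/2}$\\
$s\ge n$ & $n^{-1/4}$\\
\bottomrule
\end{tabular}
\end{center}
\item \emph{The slowdown is intrinsic.} The upper bounds hold for all empirical minimizers at once. In the lower bounds, every empirical minimizer makes the same error, in a functional that is constant on the population solution set.
\end{enumerate}

Theorem~\ref{thm:main} gives the full statement, which includes near-minimizers. The upper bounds apply quadratic growth to the conditional means of a minimizer as the sample is revealed. Growth keeps these means near the solution set, and this limits how much they can react to a new observation.

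\section{Variational setting under sampling}

Let $\Hcal$ be a real separable Hilbert space, let $W\subset\Hcal$ be nonempty, closed and convex, and let $\nu$ be a probability measure on a standard Borel space $Z$.

\begin{assumption}[Convex Lipschitz losses]\label{ass:loss}
The loss $\ell:\Hcal\times Z\to\R$ is measurable in $z$, and convex and $G$-Lipschitz in $f$. The function $\ell(0,\cdot)$ is $\nu$-integrable.
\end{assumption}

A dataset is $\Dcal=(z_1,\dots,z_n)\sim\nu^{n}$ with $n\ge2$. For $\eta\ge0$ we set
\[
\Lcal(f)=\int\ell(f,z)\,d\nu(z),\qquad \Lcal_{\Dcal}(f)=\frac1n\sum_{i=1}^n\ell(f,z_i),
\]
\[
\Ccal=\argmin_W\Lcal,\qquad \Ccal_{\Dcal}^{\eta}=\Big\{f\in W:\ \Lcal_{\Dcal}(f)\le\inf_W\Lcal_{\Dcal}+\eta\Big\}.
\]
We write $d(f)=\dist(f,\Ccal)$ and $h(u)=\sup_{p\in\Ccal}\ip up$.

\begin{assumption}[Population quadratic growth]\label{ass:qg}
The set $\Ccal$ is nonempty and bounded, and for some $\mu>0$,
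\[
\Lcal(f)-\min_W\Lcal\ \ge\ \frac\mu2\,d(f)^2\qquad\text{for all }f\in W.
\]
\end{assumption}

Replacing $\ell(f,z)$ by $\mu G^{-2}\ell(Gf/\mu,z)$ and $W$ by $(\mu/G)W$ makes $G=\mu=1$. This multiplies lengths by $\mu/G$ and optimality gaps by $\mu/G^2$.

\begin{definition}[Problem class]
Let $0\le\rho<\infty$ and $s\in\{1,2,\dots,\infty\}$. A problem $(\Hcal,W,\ell,\nu)$ belongs to $\mathcal P(\rho,s)$ if it satisfies Assumptions~\ref{ass:loss} and~\ref{ass:qg} with $G=\mu=1$, if $\diam\Ccal\le\rho$, and if the affine hull of $\Ccal$ has dimension at most $s$.
\end{definition}

For such a problem $d(f)^2/2\le d(f)$ on $W$, so $d\le2$ on $W$. Hence $W$ is weakly compact and $\Ccal_{\Dcal}^\eta$ is nonempty and weakly compact.

\begin{definition}[Overshoot]
For a unit vector $u\in\Hcal$, the \emph{overshoot} of ERM in the direction $u$ is
\[
\Delta_u^\eta(\Dcal)=\max_{f\in\Ccal_{\Dcal}^\eta}\big(\ip uf-h(u)\big)_+\ \in[0,2].
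\]
\end{definition}

\begin{remark}[Overshoots measure weak upper semicontinuity]
Let $U\supset\Ccal$ be weakly open. The set $W\setminus U$ is weakly compact, and each of its points is strictly separated from $\Ccal$ by a hyperplane. So there are $r>0$ and finitely many unit vectors $u_i$ such that $\max_i\Delta^\eta_{u_i}(\Dcal)\le r$ implies $\Ccal^\eta_{\Dcal}\subset U$.
\end{remark}

The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\wedge b=\min\{a,b\}$. The maxima and selections below are measurable after completion, by the measurable selection theorem \citep[Chapter~III]{CV}. Since $Z$ is standard Borel, we can sort the sample before selecting. Selections from $\Ccal_{\Dcal}^\eta$ can therefore be taken symmetric in $z_1,\dots,z_n$.

\section{Failure modes caused by non-uniqueness}

An example from \citep{SSSS} shows that the assumptions give no rate in norm. Let $W$ be the unit ball of $\ell^2$, let $z$ be a sequence of fair bits, and let $\ell(f,z)=(\sum_jz(j)f_j^2)^{1/2}$. Then $\Lcal(f)\ge\|f\|/2$ and $\Ccal=\{0\}$. Almost surely some bit vanishes in all $n$ observations, and the corresponding basis vector is an empirical minimizer.

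In that example the direction of the error depends on the data. We now show that a large solution set can force an error in a direction fixed in advance. The flat directions of $\Ccal$ are used to fit the observed constraints, and this frees one more coordinate to move. As in \citep{BL}, a random linear term then makes every minimizer move.

\begin{proposition}[Forced overshoot]\label{prop:lower}
Let $\alpha=1/(2\sqrt n)$, let $\alpha\le r\le\gamma\le1$, and put $Q=\lceil\log_4(r/\alpha)\rceil$. There is a finite-dimensional problem satisfying Assumptions~\ref{ass:loss} and~\ref{ass:qg} with $G=3$ and $\mu=1/2$, and a unit vector $u$ orthogonal to $\Ccal$, such that:
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
\item $\dim\Ccal\le22rn(Q+2/\gamma)$ and $(\diam\Ccal)^2\le10\gamma nr^3$, with $\Ccal=\{0\}$ if $r=\alpha$;
\item with probability at least $1/16$, every $f\in\Ccal^0_{\Dcal}$ satisfies $\ip uf=r$.
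\end{enumerate}
\end{proposition}

\begin{proof}
For $0\le q<Q$ set
\[
\gamma_q=1\wedge2^q\gamma,\qquad p_q=\frac{4^{-q}r}{2\gamma_q},\qquad M_q=\Big\lceil\frac{20rn}{\gamma_q}\Big\rceil,
\]
\[
V_q=\Big\{y\in[0,\gamma_qr]^{M_q}:\ \sum_iy_i\le5np_q\gamma_qr\Big\}.
\]
Let $W=[0,r]\times\prod_qV_q$, write its points as $(\tau,y)$, and let $u$ be the direction of $\tau$.

An observation consists of a uniform sign $\epsilon$ and an independent index. With probability $p_q$ the index is $(q,i)$, where $i$ is uniform in $\{1,\dots,M_q\}$. With the remaining probability it is empty. This is well defined because $\sum_qp_q\le2/3$. The loss is
\[
\ell=(\alpha+\epsilon)\tau+(\gamma_q\tau-y_{q,i})_+,
\]
with the second term omitted for the empty index. It is convex and $3$-Lipschitz.

\emph{Growth.} On $W$ the risk vanishes when $\tau=0$. If $\tau\le\alpha$, then $\Lcal\ge\alpha\tau\ge\tau^2$. Otherwise $4^{-q-1}r\le\tau\le4^{-q}r$ for some $q<Q$. The coordinates of a point of $V_q$ have average at most $\gamma_q4^{-q}r/8\le\gamma_q\tau/2$. By Jensen's inequality,
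\[
\Lcal(\tau,y)\ge p_q\gamma_q\tau/2=4^{-q}r\tau/4\ge\tau^2/4 .
\]
Thus $\Ccal=\{0\}\times\prod_qV_q$, and Assumption~\ref{ass:qg} holds with $\mu=1/2$.

\emph{Size of $\Ccal$.} Since $rn\ge1/2$, we have $M_q\le22rn/\gamma_q\le22rn(1+2^{-q}/\gamma)$. Summing gives the bound on the dimension. Every point of $\Ccal$ has nonnegative coordinates and squared norm at most
\[
\sum_q5np_q\gamma_q^2r^2=\frac52nr^3\sum_q4^{-q}\gamma_q\le5\gamma nr^3 .
\]
This gives the bound on the diameter. If $r=\alpha$, then $Q=0$ and $\Ccal=\{0\}$.

\emph{Empirical minimizers.} Let $N_q$ count the observations with an index of the form $(q,i)$. We have $np_q\ge4^{Q-1-q}n\alpha/2\ge4^{Q-1-q}/4$. Chebyshev's inequality gives
\[
\Prob(\exists q:\ N_q>5np_q)\le\sum_q\frac1{16np_q}\le\frac13 .
\]
Since $\E(\sum_i\epsilon_i)^4\le3n^2$, the Paley--Zygmund inequality and symmetry give
\[
\Prob\Big(\alpha+\frac1n\sum_i\epsilon_i<0\Big)\ge\frac3{32}.
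\]
The signs are independent of the indices. So with probability at least $1/16$ the linear term of $\Lcal_{\Dcal}$ has a negative coefficient and $N_q\le5np_q$ for all $q$.

On this event take $\tau=r$, put $y_{q,i}=\gamma_qr$ at the observed indices, and put $y_{q,i}=0$ elsewhere. This point lies in $W$, minimizes the linear term, and makes all the hinge terms vanish. Every minimizer must therefore have $\tau=r$.
\end{proof}

Taking $\gamma=r$ of order $n^{-1/4}$ gives an error of order $n^{-1/4}$ with a solution set of diameter at most one. The next two sections show that no problem does substantially worse than this family.

\section{Stability via conditional means}

Throughout this section and the next, fix a problem in $\mathcal P(\rho,s)$ and translate it so that $0\in\Ccal$. We first split the loss into a centered linear part and a nonnegative part. This is a form of the Bregman decomposition used in \citep{CLY}.

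\begin{lemma}[Decomposition]\label{lem:dec}
There is a measurable $\zeta:Z\to\Hcal$ with $\E\zeta=0$ and $\E\|\zeta\|^2\le1$ such that
\[
B(f,z):=\ell(f,z)-\ell(0,z)-\ip{\zeta(z)}f
\]
is convex and $3$-Lipschitz in $f$. Outside one $\nu$-null set, $0\le B(f,z)\le3d(f)$ for all $f\in W$. Moreover, $\int B(f,z)\,d\nu(z)\ge d(f)^2/2$ on $W$.
\end{lemma}

\begin{proof}
By optimality there is $\bar g\in\partial\Lcal(0)$ with $\ip{\bar g}f\ge0$ on $W$. For convex Lipschitz integrands on a separable space, every subgradient of the integral is the integral of a measurable selection of subgradients \citep[Theorem~2.7.2]{Clarke}. Hence $\bar g=\E g(z)$ with $g(z)\in\partial\ell(\cdot,z)(0)$ and $\|g(z)\|\le1$. Take $\zeta=g-\bar g$. Then $B$ is $3$-Lipschitz, $B(f,z)\ge\ip{\bar g}f\ge0$ on $W$, and $\E B(f,z)=\Lcal(f)-\Lcal(0)$. In particular, for almost every $z$, $B(\cdot,z)$ vanishes on a countable dense subset of $\Ccal$, and so on all of $\Ccal$. This gives $B\le3d$.
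\end{proof}

Put $T_t=-\sum_{i\le t}\zeta(z_i)$, so that $\E\|T_t\|^2\le t$. Comparing empirical risks gives, almost surely,
\begin{equation}\label{eq:basic}
\sum_{i=1}^nB(f,z_i)\le n\eta+\ip{T_n}{f-p}\qquad\text{for all }f\in\Ccal_{\Dcal}^\eta,\ p\in\Ccal .
\end{equation}

\begin{definition}[Labelled estimator]\label{def:lab}
A \emph{labelled estimator} is a pair $(f,J)$ of symmetric measurable functions of $\Dcal$, where $f\in W$ and $J$ takes finitely many values. For $0\le t\le n$ we set
\[
\Fcal_t=\sigma(J,z_1,\dots,z_t),\qquad m_t=\E[f\mid\Fcal_t],\qquad x_t=\big(\E\,d(m_t)^2\big)^{1/2},\qquad b=\E B(f,z_1).
\]
\end{definition}

The label will record whether, and where, a minimizer leaves a neighborhood of $\Ccal$. The martingale $(m_t)$ takes values in $W$. Conditional Jensen inequalities and symmetry give
\begin{equation}\label{eq:jensen}
x_0\le x_1\le\dots\le x_n\le2,\qquad \E B(m_t,z_i)\le b\quad(i\le t).
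\end{equation}
We will bound each $x_t$ by a later one, and close the estimate with the next lemma.

\begin{lemma}[Backward recursion]\label{lem:rec}
Let $\psi(N)=a_0+a_1/N+a_2/N^2$ with $a_0,a_2\ge0$ and $a_1\ge1$. Suppose that
\[
x_{n-2N}^2\lesssim\psi(N)+\frac{x_{n-N}}{\sqrt N}\qquad\text{for all integers }1\le N\le n/2 .
\]
Then $x_{n-N}^2\lesssim\psi(N)$ for all integers $1\le N\le n$.
\end{lemma}

\begin{proof}
Since $\psi(N)\ge1/N$, Young's inequality gives $x_{n-2N}^2\le\frac18x_{n-N}^2+C\psi(N)$ for an absolute constant $C$. Let $M=\max\{4,8C\}$. Then $x_{n-1}^2\le4\le M\psi(1)$. Since $\psi(N)\le4\psi(2N)$, induction gives $x_{n-N}^2\le M\psi(N)$ whenever $N\le n$ is a power of two. For general $N$, round down to a power of two and use the monotonicity in \eqref{eq:jensen}.
\end{proof}

Our first estimate controls many directions simultaneously. The averaging in its proof is related to the stability of bagging \citep{SBW}. The change of measure is of the kind used in information-theoretic generalization bounds \citep{XR}.

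\begin{theorem}[Finite-rank stability]\label{thm:rank}
Let $P$ be an orthogonal projection of finite rank $k\ge1$, and let $\rho'=\diam\big((\Id-P)\Ccal\big)$. Then
\[
\E\max_{f\in\Ccal_{\Dcal}^\eta}\dist(Pf,P\Ccal)\ \lesssim\ \sqrt\eta+\frac1{\sqrt n}+\frac{\sqrt{\rho'}}{n^{1/4}}+\frac kn\log\Big(2+\frac{\rho n}k\Big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: convex cells.} Fix $r>0$ and put $\theta=r/(4(r+\rho))$. Choose at most $(1+4\rho/r)^k$ points $p\in\Ccal$ whose images form an $r/2$-net of $P\Ccal$. Choose a $\theta$-net of the unit sphere of $P\Hcal$ with at most $(1+2/\theta)^k$ points $e$. Enumerate the resulting pairs as $(p_j,e_j)$, $1\le j<K$, where $K\le1+(9+8\rho/r)^{2k}$. Define the closed convex sets
\[
W_j=\Big\{f\in W:\ \ip{e_j}f-h(e_j)\ge\tfrac12\max\{r,\|P(f-p_j)\|\}\Big\}.
\]

These sets cover all $f\in W$ with $\delta:=\dist(Pf,P\Ccal)\ge r$. Indeed, let $y$ be the point of $P\Ccal$ nearest to $Pf$, and let $e=(Pf-y)/\delta$. Choose $j$ with $\|Pp_j-y\|\le r/2$ and $\|e_j-e\|\le\theta$. Then $\|P(f-p_j)\|\le3\delta/2$, and for every $p\in\Ccal$,
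\[
\ip{e_j}{f-p}\ge\delta-\theta(\delta+\rho)\ge3\delta/4 .
\]

We always have $d(f)\ge\ip{e_j}f-h(e_j)$ and $\|(\Id-P)(f-p_j)\|\le d(f)+\rho'$. Hence $d\ge r/2$ on $W_j$, and
\begin{equation}\label{eq:cell}
\|f-p_j\|\le3d(f)+\rho'\qquad(f\in W_j).
\end{equation}
Set $p_0=0$ and $W_0=\{0\}$, so that \eqref{eq:cell} also holds for $j=0$.

Let $\hat f$ be a symmetric selection attaining the maximum in the theorem. If $\dist(P\hat f,P\Ccal)\ge r$, let $f=\hat f$ and let $J\ge1$ be the first index with $f\in W_J$. Otherwise let $(f,J)=(0,0)$. This is a labelled estimator, and $m_t\in W_J$ for all $t$. In particular,
\begin{equation}\label{eq:tail}
\Prob\big(\dist(P\hat f,P\Ccal)\ge r\big)\le4x_0^2/r^2 .
\end{equation}

\emph{Step 2: the cost of the label.} Fix $t<n$. Let $q_t$ be the value at $j=J$ of $\Prob(J=j\mid z_1,\dots,z_t)$, so that $\E[1/q_t]\le K$. Given $\Fcal_t$, the law of $(z_{t+1},\dots,z_n)$ is exchangeable and has relative entropy $\log(1/q_t)$ with respect to $\nu^{n-t}$. Let $\nu_t$ be its first marginal and let $\kappa_t=\mathrm{KL}(\nu_t\|\nu)$. Relative entropy with respect to a product measure is superadditive, so $\kappa_t\le\log(1/q_t)/(n-t)$. Applying $v_+^2\le e^v$ to $v=\log(1/(Kq_t))$ gives
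\begin{equation}\label{eq:kl}
\E\kappa_t^2\le\frac{2(1+\log^2K)}{(n-t)^2}.
\end{equation}

For measurable $X:Z\to[0,1]$, the entropy inequality and $e^{-X}\le1-X/2$ give
\[
\int X\,d\nu_t\ge-\kappa_t-\log\int e^{-X}d\nu\ge\frac12\int X\,d\nu-\kappa_t .
\]
Apply this to $X=B(m_t,\cdot)/(3d(m_t))$ when $d(m_t)>0$. By Lemma~\ref{lem:dec},
\[
\E[B(m_t,z_{t+1})\mid\Fcal_t]\ge\tfrac14d(m_t)^2-3d(m_t)\kappa_t\ge\tfrac18d(m_t)^2-18\kappa_t^2 .
\]
This is also true when $d(m_t)=0$. Since $B$ is $3$-Lipschitz, \eqref{eq:jensen} now yields
\begin{equation}\label{eq:step}
x_t^2\le8b+24\,\E\|m_{t+1}-m_t\|+144\,\E\kappa_t^2 .
\end{equation}

\emph{Step 3: recursion.} Let $1\le N\le n/2$. The point $p_J$ is $\Fcal_0$-measurable. Orthogonality of martingale increments and \eqref{eq:cell} give
\[
\sum_{t=n-2N}^{n-N-1}\E\|m_{t+1}-m_t\|^2\le\E\|m_{n-N}-p_J\|^2\le(3x_{n-N}+\rho')^2 .
\]
Use \eqref{eq:kl} and \eqref{eq:step} at the index of the smallest summand. Since $\rho'/\sqrt N\le\rho'\sqrt n/N$, Lemma~\ref{lem:rec} applies and gives
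\begin{equation}\label{eq:rec1}
x_{n-N}^2\lesssim b+\frac{1+\rho'\sqrt n}N+\frac{\log^2K}{N^2}.
\end{equation}

Now take $N=\lfloor n/2\rfloor$ and $t=n-N$. The inequality in \eqref{eq:basic} holds for our $f$ with $p=p_J$, trivially so when $J=0$. By symmetry and \eqref{eq:cell},
\[
b\le\eta+\frac1n\E\ip{T_n}{f-p_J}=\eta+\frac1t\E\ip{T_t}{m_t-p_J}\le\eta+\frac{3x_t+\rho'}{\sqrt t}.
\]
Substitute this in \eqref{eq:rec1} and absorb the term in $x_t$ by Young's inequality. We obtain
\[
x_0^2\le x_t^2\lesssim\eta+\frac1n+\frac{\rho'}{\sqrt n}+\frac{\log^2K}{n^2}.
\]
Let $r_*$ be the right-hand side in the theorem. If $r\ge2r_*$, then $r\ge k/n$, so $\log K\lesssim k\log(2+\rho n/k)$. The probability in \eqref{eq:tail} is then $\lesssim r_*^2/r^2$. Integrating over $r$ completes the proof.
\end{proof}

With $k=1$ this already gives the rate $n^{-1/4}$ for bounded $\rho$. With $P\Hcal\supset\Ccal$ it gives a rate of order $n^{-1/2}+s/n$, up to a logarithm. Neither bound is sharp when $s$ lies well between $n^{2/3}$ and $n$.

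\section{Quantitative stability from bounded reweighting}

Since $B$ is nonnegative, giving the observations weights between two positive constants changes its empirical mean by a constant factor only. Such weights can cancel most of the sampling noise along $\Ccal$. Bounded balancing weights are classical in survey calibration \citep{DS}. The proof below adapts the leave-one-out argument in a local norm of Koren and Levy \citep{KL}.

\begin{lemma}[Balancing weights]\label{lem:bal}
Let $\xi_1,\dots,\xi_N$ be independent centered random vectors in the unit ball of $\Hcal$. Let $\Pi$ be an orthogonal projection of rank at most $s$. There are weights $\beta_i\in[1/2,3/2]$, given by continuous functions of $(\xi_1,\dots,\xi_N)$ that do not depend on its law, such that
\[
\E\Big\|\Pi\sum_i\beta_i\xi_i\Big\|^2\le42\,(s\wedge N),\qquad\E\Big\|\sum_i\beta_i\xi_i\Big\|^2\le42\,N .
\]
\end{lemma}

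\begin{proof}
If $s\ge N$, take $\beta_i=1$. Otherwise put $a_i=\Pi\xi_i+\sqrt{s/N}\,(\Id-\Pi)\xi_i$, so that $\|a_i\|\le1$. Let $\varphi$ be a convex function on $\R$ with
\[
\varphi'(v)=1+\max\{-1/2,\min\{v/14,1/2\}\}.
\]
Let $y$ minimize $\frac12\|y\|^2+\sum_j\varphi(\ip{a_j}y)$. By strong convexity it is unique and depends continuously on the $a_j$. Put $v_j=\ip{a_j}y$ and $\beta_j=\varphi'(v_j)$. Optimality gives $y=-\sum_j\beta_ja_j$, so both claims follow from $\E\|y\|^2\le42s$.

Let $y^i$ be the minimizer when the $i$th summand is omitted, and let $\delta_i=y^i-y$. Subtract the two optimality conditions and take the inner product with $\delta_i$:
\begin{equation}\label{eq:loo}
\|\delta_i\|^2+\sum_{j\ne i}\big(\varphi'(v_j+\ip{a_j}{\delta_i})-\varphi'(v_j)\big)\ip{a_j}{\delta_i}=\beta_i\ip{a_i}{\delta_i}.
\end{equation}
Every summand is nonnegative, so $\|\delta_i\|\le3/2$. Since $y^i$ is independent of $a_i$, we have $\E v_i=-\E\ip{a_i}{\delta_i}$. Therefore
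\begin{equation}\label{eq:energy}
\E\|y\|^2=-\sum_i\E[\beta_iv_i]=\E\sum_i\big[\ip{a_i}{\delta_i}-(\beta_i-1)v_i\big].
\end{equation}
Here $(\beta_i-1)v_i\ge0$ for all $i$. Let $I=\{i:|v_i|\le5\}$. For $i\notin I$ we have $(\beta_i-1)v_i\ge25/14>3/2$, so the $i$th bracket in \eqref{eq:energy} is negative.

Put $A=\Id+\sum_{j\in I}a_j\otimes a_j$. For $j\in I$, both arguments of $\varphi'$ in \eqref{eq:loo} lie in $[-7,7]$, so the $j$th summand equals $\ip{a_j}{\delta_i}^2/14$. It follows that, for $i\in I$,
\[
\ip{\delta_i}{A\delta_i}\le2\|\delta_i\|^2+\sum_{j\in I\setminus\{i\}}\ip{a_j}{\delta_i}^2\le21\ip{a_i}{\delta_i}.
\]
The Cauchy--Schwarz inequality then gives $\ip{a_i}{\delta_i}\le21\ip{a_i}{A^{-1}a_i}$.

The finite-rank operator $\Id-A^{-1}$ is bounded above by $\Id$ and by $A-\Id$. Use the first bound on the range of $\Pi$ and the second on its kernel:
\[
\sum_{i\in I}\ip{a_i}{A^{-1}a_i}=\tr(\Id-A^{-1})\le s+\sum_{i\in I}\|(\Id-\Pi)a_i\|^2\le2s .
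\]
Substituting in \eqref{eq:energy} gives $\E\|y\|^2\le42s$.
\end{proof}

\begin{theorem}[Stability in one direction]\label{thm:dir}
Let $w=1+\rho\sqrt{s\wedge n}$. For every unit vector $u$,
\[
\E\Delta_u^\eta\ \lesssim\ \Big(\eta+\frac wn+\frac{\sqrt\rho}{n^{3/4}}\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $f$ be a symmetric selection that maximizes $\ip u\cdot$ over $\Ccal_{\Dcal}^\eta$. Fix $r>0$ and let $J$ be the indicator of $\{\Delta_u^\eta\ge r\}$. On $\{J=1\}$ we have $d(m_0)\ge\ip u{m_0}-h(u)\ge r$. Hence
\begin{equation}\label{eq:tail2}
\Prob(\Delta_u^\eta\ge r)\le x_0^2/r^2 .
\end{equation}

\emph{Step 1: reweighting a block.} Let $1\le N\le n/2$ and $t=n-2N$. Write $m=m_t$ and $m'=m_{t+N}$. Sums over $i$ in this step run over $t<i\le t+N$. There are $W$-valued functions $m^0,m^1$ of $(z_1,\dots,z_t)$ with $m=m^J$.

Fix $j\in\{0,1\}$ and condition on $z_1,\dots,z_t$, but not on $J$. Let $g_i^j$ be the subgradient of least norm of $B(\cdot,z_i)$ at $m^j$. These vectors are conditionally independent and identically distributed, with norm at most $3$. Call their conditional mean $\bar g^j$. Apply Lemma~\ref{lem:bal} to $(g_i^j-\bar g^j)/6$, with $\Pi$ the projection onto the closed linear span of $\Ccal$. Dividing the weights by their sum gives $\lambda_i^j\in[1/(3N),3/N]$ with $\sum_i\lambda_i^j=1$. The error $e^j=\sum_i\lambda_i^jg_i^j-\bar g^j$ satisfies
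\begin{equation}\label{eq:err}
\E\|\Pi e^j\|^2\lesssim\frac{s\wedge n}{N^2},\qquad\E\|e^j\|^2\lesssim\frac1N .
\end{equation}
Summing over the two values of $j$ shows that $e^J$ obeys the same bounds.

The subgradient inequality and $B\ge0$ give
\begin{equation}\label{eq:block}
\frac3N\sum_iB(m',z_i)\ \ge\ \frac1{3N}\sum_iB(m,z_i)+\ip{\bar g^J}{m'-m}+\ip{e^J}{m'-m}.
\end{equation}
We take expectations term by term. The left side has mean at most $3b$, by \eqref{eq:jensen}. The term with $\bar g^J$ has mean zero, because $\bar g^J$ is $\Fcal_t$-measurable.

For the first term on the right, consider the variables $B(m^j,z_i)/(3d(m^j))\in[0,1]$, taken to be zero if $d(m^j)=0$. Let $Y_j$ be the absolute deviation of their average from its conditional mean. Then $\E Y_j^2\le1/(4N)$, so $\E Y_J^2\le1/(2N)$. By Lemma~\ref{lem:dec},
\[
\frac1N\sum_iB(m,z_i)\ge\tfrac12d(m)^2-3d(m)Y_J\ge\tfrac14d(m)^2-9Y_J^2 .
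\]

For the last term, the projections of $m$ and $m'$ onto $\Ccal$ differ by a vector of norm at most $\rho$ in the range of $\Pi$. Hence
\[
|\ip{e^J}{m'-m}|\le\rho\|\Pi e^J\|+\big(d(m)+d(m')\big)\|e^J\| .
\]
With \eqref{eq:err} and the Cauchy--Schwarz inequality, \eqref{eq:block} becomes $x_{n-2N}^2\lesssim b+w/N+x_{n-N}/\sqrt N$. Lemma~\ref{lem:rec} gives
\begin{equation}\label{eq:rec2}
x_{n-N}^2\lesssim b+\frac wN\qquad(1\le N\le n).
\end{equation}

\emph{Step 2: the linear noise.} Optimizing over $p$ in \eqref{eq:basic} gives
\[
nb\le n\eta+\E\ip{T_n}f-\E h(T_n).
\]
The last two terms may each have order $\rho\sqrt n$, but they nearly cancel. Let $1\le N\le n/2$ and now put $t=n-N$. By symmetry,
\[
\E\ip{T_n}f=\frac nt\,\E\ip{T_t}{m_t}\le\frac nt\big(\E h(T_t)+\sqrt t\,x_t\big).
\]
Jensen's inequality gives $\E h(T_n)\ge\E h(T_t)$. Also $\E h(T_t)\le\rho\sqrt t$, since $0\in\Ccal$. Therefore
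\[
b\le\eta+\frac1{\sqrt t}\Big(\frac{\rho N}n+x_t\Big).
\]
Insert \eqref{eq:rec2} and absorb the term $\sqrt{b/n}$ to get
\[
b\lesssim\eta+\frac1n+\frac{\rho N}{n^{3/2}}+\sqrt{\frac w{Nn}} .
\]
Choose $N=\lfloor\min\{n/2,\,w\sqrt n/\rho\}\rfloor$, reading the second entry as $\infty$ if $\rho=0$. This integer is at least one, because $w\ge\rho$. We obtain $b\lesssim\eta+w/n+\sqrt\rho\,n^{-3/4}$. By \eqref{eq:rec2} with $N=n$, the same bound holds for $x_0^2$. It does not depend on $r$, so integrating \eqref{eq:tail2} proves the theorem.
\end{proof}

\section{Sharp rates under quadratic growth}

We now combine the upper and lower bounds. Define
\[
a=\frac{\rho^{1/2}(s\wedge n)^{1/4}}{\sqrt n},\qquad
v_-=\frac s{n\log(2+s/\sqrt n)},\qquad
v_+=\frac sn\log\Big(2+\frac{\rho n}s\Big),
\]
with $v_\pm=\infty$ when $s=\infty$, and put
\[
r_\pm=\min\Big\{1,\ \frac1{\sqrt n}+\sqrt\eta+(a\wedge v_\pm)\Big\}.
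\]

\begin{theorem}[The rate of weak upper semicontinuity]\label{thm:main}
Suppose that $\rho\ge1$ or $s\ge n$. Then
\[
r_-\ \lesssim\ \sup_{\mathcal P(\rho,s)}\ \sup_{\|u\|=1}\ \E\Delta_u^\eta\ \lesssim\ r_+ .
\]
The lower bound holds for all $\rho$ and $s$. For $\eta=0$ it does not depend on the selection: there are a problem in $\mathcal P(\rho,s)$ and a unit vector $u$ orthogonal to $\Ccal$ such that, with probability at least $1/16$, every empirical minimizer $f$ satisfies $\ip uf\gtrsim r_-$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Recall that $\Delta_u^\eta\le2$, and translate so that $0\in\Ccal$. Let $P$ project onto the span of $\Ccal\cup\{u\}$. If $s<\infty$, then $P$ has rank at most $2s$, $\rho'=0$, and $\ip uf-h(u)\le\dist(Pf,P\Ccal)$. The function $k\mapsto k\log(2+\rho n/k)$ is increasing, so Theorem~\ref{thm:rank} gives
\begin{equation}\label{eq:vplus}
\E\Delta_u^\eta\lesssim n^{-1/2}+\sqrt\eta+v_+ .
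\end{equation}

It remains to prove the same bound with $a$ in place of $v_+$. Since $w/n=1/n+a^2$, this follows from Theorem~\ref{thm:dir} whenever $(\rho\sqrt n)^{1/2}\le w$. That inequality holds if $s\ge n$, and also if $\rho\ge1$ and $s\ge\sqrt n$. In the remaining case $\rho\ge1$ and $s<\sqrt n$, so $y=\rho n/s\ge s\ge1$. Then
\[
v_+\lesssim\frac sn\,y^{1/4}\le\frac sn\,y^{1/2}s^{-1/4}=a,
\]
and \eqref{eq:vplus} suffices.

\emph{Lower bound.} It is enough to obtain each of the three terms of $r_-$ separately. For $\sqrt\eta$, take $r=1\wedge\sqrt\eta$, $W=[0,r]$ and $\ell(\tau,z)=r\tau$. This problem has $\Ccal=\{0\}$, lies in $\mathcal P(\rho,s)$, and has $r\in\Ccal_{\Dcal}^\eta$.

For the other two terms we use Proposition~\ref{prop:lower}. Normalizing its problem to $G=\mu=1$ divides all lengths by $6$. The choice $r=\alpha$ gives the term $n^{-1/2}$. Next let
\[
r=\frac1{200}\min\{1,a,v_-\},\qquad\gamma=\frac{88rn}{s\wedge n}.
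\]
We may assume that $r>\alpha$. Then $\alpha<r\le\gamma\le88/(200\log2)<1$, and
\[
10\gamma nr^3=\frac{880\,n^2r^4}{s\wedge n}\le\rho^2 .
\]
If $s<\infty$, then $r/\alpha\le s/\sqrt n$, so $Q\le3\log(2+s/\sqrt n)$. Consequently
\[
22rn(Q+2/\gamma)\le\frac{66}{200}\,s+\frac12(s\wedge n)\le s .
\]
The normalized problem therefore lies in $\mathcal P(\rho,s)$. With probability at least $1/16$, all its empirical minimizers satisfy $\ip uf=r/6$.
\end{proof}

The table in the introduction is the case $\rho=1$, $\eta=0$. When the dimension of the solution set is unrestricted, $r_-=r_+$. Undoing the normalization gives the following form.

\begin{corollary}[Dimension-free stability]
Under Assumptions~\ref{ass:loss} and~\ref{ass:qg}, for every unit vector $u$,
\[
\E\Delta_u^\eta\ \lesssim\ \min\bigg\{\frac G\mu,\ \ \frac G{\mu\sqrt n}+\sqrt{\frac\eta\mu}+\sqrt{\frac{G\diam\Ccal}{\mu\sqrt n}}\bigg\}.
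\]
For all $n$, $G$, $\mu$, $\eta$ and every prescribed bound on $\diam\Ccal$, this is optimal up to an absolute constant.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $s=\infty$, with $\rho=\mu\diam\Ccal/G$, and with the gap $\mu\eta/G^2$.
\end{proof}

In particular, a unique population minimizer is estimated at the parametric rate in each linear functional, even when ERM is inconsistent in norm. At the other extreme, no uniform rate survives without a bound on the diameter of $\Ccal$, if its dimension is also unrestricted.

\section{Conclusion}

The weak upper semicontinuity behind the Mosco theorem of \citep{BLS} has a dimension-free rate under sampling and population quadratic growth. Its worst case is governed by the diameter and the dimension of the population solution set. The deterioration from $n^{-1/2}$ to $n^{-1/4}$ affects all empirical minimizers together, so it is a property of the ERM problem and cannot be attributed to a solver.

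Two gaps remain in the dependence on $s$. In the regime $s/n$, our upper and lower bounds differ by two logarithmic factors. When $\rho<1$ and $s<n$, we do not know whether the last term in Theorem~\ref{thm:dir} can be removed.

\begingroup
\small
\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem{BLS}
K.~Bounja, L.~Laayouni, A.~Sakat, A Mosco sufficient condition for intrinsic stability of non-unique convex Empirical Risk Minimization (2026). arXiv:2601.17646.

\bibitem{KW}
A.~J. King, R.~J.-B. Wets, Epi-consistency of convex stochastic programs, Stochastics and Stochastics Reports 34 (1991) 83--92.

\bibitem{SSSS}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, K.~Sridharan, Learnability, stability and uniform convergence, Journal of Machine Learning Research 11 (2010) 2635--2670.

\bibitem{Schotz}
C.~Sch\"otz, Convergence rates for the generalized Fr\'echet mean via the quadruple inequality, Electronic Journal of Statistics 13 (2019) 4280--4345.

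\bibitem{CLY}
D.~Carmon, R.~Livni, A.~Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, in: Proceedings of AISTATS, 2024. arXiv:2311.05398.

\bibitem{Feldman}
V.~Feldman, Generalization of ERM in stochastic convex optimization: The dimension strikes back, in: Advances in Neural Information Processing Systems 29, 2016.

\bibitem{BL}
T.~Burla, R.~Livni, All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension (2026). arXiv:2602.08350.

\bibitem{LT}
H.~Liu, J.~Tong, Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming (2024). arXiv:2401.00664.

\bibitem{Escande}
P.~Escande, On the concentration of the minimizers of empirical risks, Journal of Machine Learning Research 25 (2024). arXiv:2304.00809.

\bibitem{NN}
T.~Nguyen-Cung, B.~T. Nguyen, Algorithmic stability I: Concentration in Hilbert space (2026). arXiv:2611.39677.

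\bibitem{CV}
C.~Castaing, M.~Valadier, Convex Analysis and Measurable Multifunctions, Vol.~580 of Lecture Notes in Mathematics, Springer, Berlin, 1977.

\bibitem{Clarke}
F.~H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

\bibitem{SBW}
J.~A. Soloff, R.~F. Barber, R.~Willett, Bagging provides assumption-free stability, Journal of Machine Learning Research 25 (2024).

\bibitem{XR}
A.~Xu, M.~Raginsky, Information-theoretic analysis of generalization capability of learning algorithms, in: Advances in Neural Information Processing Systems 30, 2017.

\bibitem{DS}
J.-C. Deville, C.-E. S\"arndal, Calibration estimators in survey sampling, Journal of the American Statistical Association 87 (1992) 376--382.

\bibitem{KL}
T.~Koren, K.~Y. Levy, Fast rates for exp-concave empirical risk minimization, in: Advances in Neural Information Processing Systems 28, 2015.

\end{thebibliography}
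\endgroup
\end{document}
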